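# Instance-optimal PAC Learning in Linear Contextual Bandits Needs Offline Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ratliff, Nassif, Jamieson and Jain showed that a learner who knows the context distribution can solve a $d$-dimensional linear contextual bandit in about $\rho\log|\Pi|$ rounds, where $\rho$ is an instance-dependent design value. They substitute offline contexts for this knowledge and leave open whether such data can be avoided. We show that in the linear setting it cannot, and we determine the amount needed in high dimension up to logarithmic factors. For the linear policy class there is a threshold at $d\rho$ contexts. Above it their rate is attainable. Below it every adaptive learner needs about $\min\{d\rho,\ |\mathcal A|\log|\Pi|/\epsilon^2\}$ rounds, which is achievable with no offline data. With only two actions and two policies, the cost can jump from $\mathrm{polylog}(1/\epsilon)$ to $1/\epsilon^2$. For arbitrary policy classes the requirement is $d\rho+d/(\rho\epsilon^2)+\log|\Pi|/\epsilon^2$ contexts. Finally, if the amount of offline data may not depend on $d$, an action-centered design value takes the place of $\rho$.

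## 1 Introduction

In a linear contextual bandit, contexts $c_1,c_2,\dots$ are drawn independently from a distribution $\nu$ on a countable set $\mathcal C$. On seeing $c_t$, the learner picks $a_t$ from a set $\mathcal A$ of $K\ge2$ actions and observes $r(c_t,a_t)$ plus independent $\mathcal N(0,1)$ noise. Here $r(c,a)=\langle\phi(c,a),\theta_*\rangle$ for a known bounded map $\phi:\mathcal C\times\mathcal A\to\mathbb R^d$, and $|r|\le1$ everywhere. The *instance* $(\nu,\theta_*)$ is unknown.

The learner is given a finite class $\Pi$ of $N$ policies $\pi:\mathcal C\to\mathcal A$. Write $\phi_\pi=\mathbb E_\nu\phi(c,\pi(c))$ and $V(\pi)=\langle\phi_\pi,\theta_*\rangle$. Let $\pi_*$ maximize $V$ and put $\Delta(\pi)=V(\pi_*)-V(\pi)$. The goal is a policy in $\Pi$ with $\Delta(\pi)\le\epsilon$. The *linear policy class* consists of all greedy policies $c\mapsto\arg\max_a\langle\phi(c,a),\theta\rangle$, with ties broken in a fixed order. For this class we take $\pi_*$ to be greedy for $\theta_*$.

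Li et al. [1] identified the instance-dependent complexity of this problem when $\nu$ is known. In place of $\nu$ they assume a pool of unlabeled contexts whose size is polynomial in $1/\epsilon$, $K$, $\log N$ and $\log(1/\delta)$. They list this assumption as a limitation and suggest that it may be needed for planning. We ask how far it can be weakened in the linear setting. It turns out that it must be strengthened, even with two actions, where uniform sampling is within a factor two of every plan.

### 1.1 Related work

**Instance-dependent PAC bounds.** The linear result of [1] extends the elimination method of Fiez et al. [2]. For tabular contextual bandits, Narang et al. [3] show that an unknown $\nu$ costs only lower-order terms. Wagenmaker and Jamieson [4] learn designs online in linear MDPs, with additive terms polynomial in $d$. Brunskill et al. [5] allow the learner to choose contexts, and approximate $\nu$ from a sample whose size scales with $|\mathcal C|$. Dragazis et al. [6] evaluate several policies under an unknown $\nu$, with a bound that scales with $\|\theta_*\|_2^2\sup\|\phi\|_2^2$. We know of no earlier lower bound on the number of contexts needed for the linear rate of [1].

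**Planning from offline contexts.** Zanette et al. [7] and Pacchiano et al. [8] use offline contexts to build a static exploration policy with worst-case guarantees. Our lower bounds allow full adaptivity, and the obstacle they exhibit is estimation.

**Regression with an unknown design.** An unknown covariance is known to make inference in dense linear models much harder [9, 10, 11]. These results are the closest in spirit to Theorem 1. That theorem additionally needs rewards bounded on the whole context space, and a small design value on every competing instance.

**Borrowed techniques.** Hiding a cycle behind a parity is a device from streaming lower bounds [12]. The random signs in Theorem 5 follow Robins and Ritov [13]. Our algorithm combines multiplicative weights [14], mixtures of greedy exploration policies [7], and minimax linear estimation [15]. Action centering comes from semiparametric bandits [16, 17, 18].

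### 1.2 Contributions

1. For the linear policy class, we show that offline contexts are essentially worthless in the worst case until there are about $d\rho$ of them, and that this many suffice (Theorems 1 and 2). In particular, the realizable upper bound of [1] fails with a pool whose size is independent of $d$.
2. For arbitrary classes, we prove a second lower bound on the product of the offline and online sample sizes (Theorem 5). Together these bounds determine the required pool size, which is not monotone in $\rho$.
3. For pools whose size is independent of $d$, we identify the design value that replaces the one in [1]. We give an upper bound and an instance-wise lower bound (Theorems 7 and 8).

## 2 Problem statement and main results

A *design* $p$ assigns a distribution $p_c$ on $\mathcal A$ to each context. Let $A(p)=\mathbb E_{c\sim\nu}\mathbb E_{a\sim p_c}\phi(c,a)\phi(c,a)^\top$. The complexity measure of [1] is
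$$\rho_{\sf lin}=\inf_p\max_{\pi\in\Pi}\frac{\|\phi_\pi-\phi_{\pi_*}\|^2_{A(p)^{-1}}}{(\Delta(\pi)\vee\epsilon)^2}.$$
For singular $A$, the quantity $\|v\|^2_{A^{-1}}$ is the least $b$ such that $\langle v,u\rangle^2\le b\,u^\top Au$ for all $u$. When $\nu$ is known, $\widetilde O((1+\rho_{\sf lin})\log(N/\delta))$ rounds suffice [1]. Tildes hide powers of logarithms of $d$, $K$, $1/\epsilon$ and the design value. The symbols $C$ and $c_0$ denote large and small absolute constants.

A learner receives $M$ independent draws from $\nu$ before play begins. It is $(\epsilon,\delta)$-PAC if on every instance it stops at a time $\tau$ of finite mean and outputs an $\epsilon$-optimal policy with probability at least $1-\delta$.

**Definition 1.** Given $\phi$, $\Pi$ and $\epsilon$, let $n^*(M,\rho)$ be the least $n$ for which some learner with $M$ offline contexts and $n$ rounds succeeds with probability greater than $3/4$ on every instance with $\rho_{\sf lin}\le\rho$.

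Lower bounds on $n^*$ apply to PAC learners. If $\delta\le1/8$, truncating the learner shows that $\mathbb P(\tau\ge n^*(M,\rho))\ge1/8$ on some instance with $\rho_{\sf lin}\le\rho$.

**Theorem 1 (Lower bound).** *Let $K\ge2$, $S\ge1$, $0<\epsilon\le1/40$, $d\ge CKS\log d>0$ and $\rho\ge C\log^2d$. There is a feature map into $\mathbb R^d$ on a finite context set, whose linear policy class has $K^S$ policies, such that*
$$n^*(M,\rho)\ \ge\ c_0\min\Big\{\frac{d\rho}{\log^2d},\ \frac{KS}{\epsilon^2}\Big\}\qquad\text{for all }M\le\frac{c_0\,d\rho}{\log^2d}.$$

**Theorem 2 (Upper bound).** *Let $\epsilon,\delta\in(0,1)$ and $L=\lceil\log_2(8/\epsilon)\rceil$. The noise may have any centered 1-sub-Gaussian law depending on $(c,a)$. Suppose that one of the following holds.*

*(a) $\Pi$ is arbitrary, $m_0\ge C\epsilon^{-2}\log(2N/\delta)$, and $R=1+\rho_{\sf lin}+d/(m_0\epsilon^2)$.*

*(b) $\Pi$ is the linear class, $m_0\ge C\epsilon^{-1}\big(L\min\{d,K\log N\}+\log(2N/\delta)\big)$, and $R=1+\rho_{\sf lin}$.*

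*Then Algorithm 1, which is given $m_0$ but not $R$, is $(\epsilon,\delta)$-PAC. With probability at least $1-\delta$ it is correct and uses at most $n$ rewards and $m$ unlabeled contexts, where*
$$n=CRL\log\frac{NL\log(4R)}{\delta},\qquad m=m_0+CRL\Big(d\log(2R)+\log\frac L\delta\Big).$$

Once the offline pool is exhausted, further contexts can be collected by playing arbitrarily. Hence $\tau\le n+(m-M)_+$.

**Corollary 3 (Threshold).** *In the setting of Theorem 1, suppose also that $d\rho\ge KS/\epsilon$. Let $\bar n(M)$ be the supremum of $n^*(M,\rho)$ over feature maps into $\mathbb R^d$ with $K$ actions whose linear class has at most $K^S$ policies. Then*
$$\bar n(M)=\widetilde\Theta\big(\min\{d\rho,\,KS/\epsilon^2\}\big)\qquad\text{for all }0\le M\le c_0d\rho/\log^2d,$$
*whereas $\bar n(M)=\widetilde O(\rho S)$ for some $M=\widetilde O(d\rho)$.*

*Proof.* Theorem 2(b) with $\delta=1/8$ gives $n=\widetilde O(\rho S)$ and $m=\widetilde O(d\rho)$. Uniform exploration with importance weighting needs $O(K\log N/\epsilon^2)$ rounds and no offline data. Theorem 1 supplies the lower bound. ∎

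### 2.1 Inefficiency of learners with few contexts

Our hard instance presents the learner with pairs of contradictory linear equations in $\theta_*$. The support of $\nu$ determines which equation in each pair is true, but a small sample does not.

**Definition 2 (Gadget).** A gadget of height $H\ge2$ has vertices $(i,\sigma)$ for $0\le i\le H$ and $\sigma\in\{0,1\}$, with $(H,0)$ identified with $(0,0)$. Its *possible edges* are $(i-1,\sigma)\to(i,\sigma')$. A string $\xi\in\{0,1\}^H$ selects the $2H$ *active edges* $(i-1,\sigma)\to(i,\sigma\oplus\xi_i)$. The gadget is *closed* if $\xi$ has even parity, and *open* otherwise. An edge $e$ has feature vector $\psi(e)=\mathbf e_{\rm head}-\mathbf e_{\rm tail}\in\mathbb R^{2H+1}$.

**Lemma 4.**

*(a) If the gadget is closed and $e$ is a uniform active edge, then $\mathbb E(z+\langle\psi(e),\beta\rangle)^2\ge z^2/2$ for all $z\in\mathbb R$ and all $\beta$.*

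*(b) If it is open, then for each $t\in\mathbb R$ there is a $\beta$ with $\langle\psi(e),\beta\rangle=t$ on active edges and $|\langle\psi(e),\beta\rangle|\le2H|t|$ on all possible edges. We call $t$ the slope of $\beta$.*

*(c) Take $G$ gadgets with prescribed parities, and draw their strings independently and uniformly subject to these parities. Make $m$ i.i.d. requests, independent of the strings. Each names at most one gadget, and names any given gadget with probability at most $\mu$. A named gadget returns a uniform active edge. If $m\mu\le H/4$, the law of the requests and answers is within total variation distance $G4^{-H}$ of the* reference law, *in which the strings are uniform and unconstrained.*

**Definition 3 (Hard instance).** Put $H=\lceil\log_2d\rceil$, $\kappa=1/(6H)$, $\gamma=10\epsilon$ and $q=2880H^2/\rho$. Let $\mathcal H$ be a list of at most $2K$ vectors in $\{\pm1\}^K$ with mean zero and identity covariance. The rows of a Sylvester–Hadamard matrix, restricted to $K$ nonconstant columns, form such a list.

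A *type* is a triple $(s,h,y)\in[S]\times\mathcal H\times\{\pm1\}$. For each of the $J\le4SK$ types, create $\lfloor d/(2J(2H+1))\rfloor$ gadgets, each on its own coordinates. Reserve $SK$ further coordinates $\mathbf e_{s,a}$, and leave the rest unused. There are two kinds of context.

- Each $s\in[S]$ is a *plain* context, with $\phi(s,a)=\mathbf e_{s,a}$.
- Each possible edge $e$ of a gadget of type $(s,h,y)$ is a context, with
$$\phi(e,a)=\mathbf e_{s,a}+\frac\kappa\gamma\sum_{b=1}^K h_b\,\mathbf e_{s,b}+\psi(e).$$

In both cases $s$ is the *group* of the context.

Given $\mathbf a\in[K]^S$, set $\theta_{s,a}=\gamma\mathbf 1\{a=a_s\}$. A gadget with $y=h_{a_s}$ is closed and has coefficients zero. Every other gadget is open, with coefficients of slope $2\kappa y$. The distribution $\nu$ draws a uniform active edge with probability $q$, and a uniform plain context otherwise.

A gadget asserts that $h_{a_s}=y$, and its rewards always agree with its assertion. If it is closed, averaging around its cycle cancels the nuisance coefficients and verifies the assertion. If it is open, those coefficients conceal that the assertion is false.

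**Remark (The realizable bound of [1]).** Take $K=N=2$, $d=\lceil\epsilon^{-k}\rceil$ for a fixed $k\ge2$, and $\rho=C\log^2d$. The realizable upper bound in [1, Section 2.3] then reads $O(\log^3(1/\epsilon))$ at constant confidence. Theorem 1 gives $\Omega(\epsilon^{-2})$ whenever $M=o(\epsilon^{-k})$. Since $k$ is arbitrary, the pool size in that statement must be allowed to depend on $d$. This does not affect the analysis for known $\nu$ in [1], or its agnostic results.

### 2.2 Arbitrary policy classes

Outside the linear class, $\rho_{\sf lin}$ can be small because feature differences cancel across contexts. Exploiting this cancellation has its own cost.

**Theorem 5 (Arbitrary class, lower bound).** *Let $d\ge S\ge1$ and $0<\epsilon\le1/40$. There are a two-action feature map into $\mathbb R^d$ and a class of $2^S$ policies such that, for every $M$, the value $n=n^*(M,10)$ satisfies*
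$$n+M\min\{1,\,2n/d\}\ \ge\ \frac{S}{1000\,\epsilon^2}.$$

**Corollary 6 (Required pool size).** *Let $\epsilon\le1/40$, $d\ge2$, $\rho\ge C\log^2d$ and $1\le\lambda\le c_0\min\{d/(S\log^2d),\ 1/(\rho\epsilon^2)\}$. Suppose $n^*(M,\rho)\le\lambda\rho S$ for all two-action problems in $\mathbb R^d$ with $2^S$ policies. Then*
$$M=\Omega\Big(\frac{d\rho}{\log^2d}+\frac{d}{\lambda\rho\epsilon^2}+\frac S{\epsilon^2}\Big).$$
*Conversely, for any number of actions, some $M=\widetilde O\big(d\rho+d/(\rho\epsilon^2)+S/\epsilon^2\big)$ gives $n^*(M,\rho)=\widetilde O(\rho S)$.*

*Proof.* For a small enough constant in the condition on $\lambda$, the budget $\lambda\rho S$ is below the bound in Theorem 1, which forces the first term. The budget is also at most $S/(2000\epsilon^2)$. Theorem 5 therefore gives $M\min\{1,2\lambda\rho S/d\}\ge S/(2000\epsilon^2)$, which forces the other two. For the converse, apply Theorem 2(a) with $m_0=\lceil C(d/\rho+S)/\epsilon^2\rceil$. ∎

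The dimension-dependent part of this requirement is smallest at $\rho=1/\epsilon$ and grows on both sides.

### 2.3 Comparison to the action-centered design value

We return to the linear class and ask what a pool of the size assumed in [1] does provide. Define $\rho_{\sf cen}$ like $\rho_{\sf lin}$, but with $A(p)$ replaced by
$$\bar A(p)=\mathbb E_{c\sim\nu}\operatorname{Cov}_{a\sim p_c}\phi(c,a).$$
This matrix counts only comparisons between actions in the same context, and $\rho_{\sf cen}\ge\rho_{\sf lin}$.

**Theorem 7 (Centered, upper bound).** *For the linear class there is an $(\epsilon,\delta)$-PAC learner that uses $\mathrm{poly}(1/\epsilon,K,\log N,\log(1/\delta))$ offline contexts and, with probability at least $1-\delta$, stops within $\widetilde O((1+\rho_{\sf cen})\log(N/\delta))$ rounds. Neither bound depends on $d$.*

A *padding* of a problem attaches an extra label to each context and appends features that do not depend on the action. It leaves the linear policy class unchanged.

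**Theorem 8 (Centered, lower bound).** *Fix a finite $\mathcal C$, a distribution $\nu$, and a feature map whose linear class has $N\ge2$. There is a constant $C_1=C_1(\phi,\nu)$ such that, for each $D\ge C_1$, some padding with at most $D$ features has the following property. Suppose $\theta_*$ satisfies $|r|\le1/2$, $\min_{\pi\ne\pi_*}\Delta(\pi)>\epsilon$ and $\rho_{\sf cen}\ge C_1\log^2D$. Suppose also that*
$$\frac1D\le\delta<\frac18,\qquad M+n\le\frac D{C_1},\qquad n<\frac{\rho_{\sf cen}}8\log\frac1{8\delta}.$$
*Then every $(\epsilon,\delta)$-PAC learner for the padded problem has $\mathbb P(\tau>n)\ge1/4$ on an instance with the same policy values as $(\nu,\theta_*)$ and at most twice its $\rho_{\sf lin}$.*

If $\theta_*$ and $\epsilon$ are both scaled by $t\to0$, then $\rho_{\sf cen}$ grows like $t^{-2}$. So $D$ may exceed any polynomial in $1/\epsilon$, and no pool of the size assumed in [1] avoids the cost $\rho_{\sf cen}\log(1/\delta)$ on all paddings.

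## 3 An Algorithm for an Unknown Context Distribution

Let $\mathcal F$ be the set of functions $u=\langle\phi,\theta\rangle$ with $\|u\|_\infty\le1$. It contains $r$ and is the unit ball of a normed space of dimension at most $d$. Write $\|u\|_p^2=\mathbb E_{c\sim\nu}\mathbb E_{a\sim p_c}u(c,a)^2$ and $V_u(\pi)=\mathbb E_\nu u(c,\pi(c))$.

Rare contexts may have very large leverage, so we do not try to estimate $A(p)^{-1}$. We work with $\mathcal F$ directly.

### 3.1 Reduction to empirical policy values

Draw $m_0$ contexts and let $\widehat V_u(\pi)$ be the average of $u(c,\pi(c))$ over them. Put $\widehat\Delta(\pi)=\max_{\pi'}\widehat V_r(\pi')-\widehat V_r(\pi)$. The functional $u\mapsto\widehat V_u(\pi)$ is known to the learner.

**Lemma 9.** *Let $R_*=C_2R$ for a suitable absolute constant $C_2\ge1$. In either case of Theorem 2 there is a design $p^*$ for which the following hold with probability at least $1-\delta/2$.*

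*(E1) Every $\pi$ with $\widehat\Delta(\pi)\le\epsilon/4$ has $\Delta(\pi)\le\epsilon$.*

*(E2) Every $u\in\mathcal F$ with $\|u\|_{p^*}^2\le1/R_*$ satisfies $|\widehat V_u(\pi)-\widehat V_u(\pi_*)|\le(\widehat\Delta(\pi)+\epsilon)/320$ for all $\pi$.*

### 3.2 An elimination algorithm that tests its design

The algorithm guesses $R_*$ by doubling a parameter $Q$. Set $\delta_Q=\delta/(16L\log_2^2(2Q))$ and
$$m_Q=\big\lceil128Q\big(d\log(60\sqrt Q)+\log(1/\delta_Q)\big)\big\rceil,\qquad n_Q=\lceil256Q\log(2N/\delta_Q)\rceil .$$

**Algorithm 1.** Draw the $m_0$ contexts that define $\widehat V$, and set $\Pi_1=\Pi$. For $\ell=1,\dots,L$, pick any $\pi_\ell\in\Pi_\ell$ and define
$$\epsilon_\ell=2^{2-\ell},\qquad\eta=\epsilon_\ell/32,\qquad D_\pi(u)=\widehat V_u(\pi)-\widehat V_u(\pi_\ell),$$
$$U=\{u\in\mathcal F:\ \max_{\pi\in\Pi_\ell}|D_\pi(u)|>\eta\}.$$
Then make the following attempt for $Q=1,2,4,\dots$

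1. **Design.** Choose a sup-norm net $\mathcal U\subseteq U$ of $U$ at scale $1/(20\sqrt Q)$, with $|\mathcal U|\le(60\sqrt Q)^d$. Set $w_1\equiv1$ on $\mathcal U$. For $t=1,\dots,m_Q$, draw a fresh unlabeled context $c_t$ and let
$$g_t(c)\in\arg\max_a\sum_{u\in\mathcal U}w_t(u)\,u(c,a)^2,\qquad w_{t+1}(u)=w_t(u)\,e^{-u(c_t,g_t(c_t))^2}.$$
Let $p$ be the uniform mixture of the policies $g_t$.
2. **Sample.** Draw $m_Q$ more unlabeled contexts and assign them actions from $p$ without playing. Then play $p$ for $n_Q$ rounds. Pool all $P=m_Q+n_Q$ context–action pairs as $z_1,\dots,z_P$. Let $I$ index the played pairs, with rewards $y_i$. Let $\langle\cdot,\cdot\rangle_z$ and $\|\cdot\|_z$ be the inner product and norm given by averaging over the pool.
3. **Test.** If some $u\in U$ has $\|u\|_z^2<1/(64Q)$, go to the next $Q$.
4. **Estimate.** For each $\pi\in\Pi_\ell$, let $\alpha\in\mathbb R^P$ be the minimum-norm vector satisfying
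$$\|\alpha\|_z^2\le64Q\eta^2,\qquad\|\alpha\|_\infty\le64Q\eta,\qquad\sup_{u\in\mathcal F}|D_\pi(u)-\langle\alpha,u\rangle_z|\le2\eta,\tag{1}$$
and set $Y_\pi=n_Q^{-1}\sum_{i\in I}\alpha_iy_i$.
5. **Eliminate.** Set $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:Y_\pi\ge\max_{\pi'\in\Pi_\ell}Y_{\pi'}-\epsilon_\ell/4\}$ and go to the next $\ell$.

Output any member of $\Pi_{L+1}$. If $Q$ ever exceeds $2C_2(1+(2K+d)/\epsilon^2)$, stop and output any policy.

The next two lemmas concern one attempt, conditionally on everything before it.

**Lemma 10.** *If some design $p^*$ has $\|u\|^2_{p^*}\ge1/Q$ for all $u\in U$, then the test is passed with probability at least $1-3\delta_Q$.*

**Lemma 11.** *If the test is passed, then (1) is feasible. The probability that the test is passed and $|Y_\pi-D_\pi(r)|>\epsilon_\ell/8$ for some $\pi\in\Pi_\ell$ is at most $\delta_Q$.*

*Proof of Theorem 2.* We have $\sum_{\ell,Q}4\delta_Q\le\delta/2$. So with probability at least $1-\delta$, both (E1) and (E2) hold, and no failure event of Lemma 10 or 11 occurs. We work on this event.

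By induction, $\Pi_\ell$ contains a maximizer of $\widehat V_r$ and all its members have $\widehat\Delta\le\epsilon_\ell$. This holds for $\ell=1$ since $\epsilon_1=2$. In stage $\ell$ the estimates have error at most $\epsilon_\ell/8$. Hence the maximizer survives, and each survivor has $\widehat\Delta\le\epsilon_\ell/4+2\epsilon_\ell/8=\epsilon_{\ell+1}$. Since $\epsilon_{L+1}\le\epsilon/4$, (E1) shows that every member of $\Pi_{L+1}$ is $\epsilon$-optimal.

For $\ell\le L$ we have $\epsilon<4\epsilon_\ell$. If $u\in\mathcal F$ has $\|u\|_{p^*}^2\le1/R_*$, then (E2) gives $|D_\pi(u)|\le2(\epsilon_\ell+\epsilon)/320\le\eta$ for all $\pi\in\Pi_\ell$, so $u\notin U$. Thus Lemma 10 applies once $Q\ge R_*$, and every stage ends with $Q<2R_*$. Summing $n_Q$ and $2m_Q$ over attempts gives the stated bounds.

Finally, the uniform design shows that $\rho_{\sf lin}\le2K/\epsilon^2$. So the cap on $Q$ is not reached on our event, and it bounds $\tau$ on every outcome. ∎

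## 4 Conclusion

In linear contextual bandits, the instance-optimal rate for known $\nu$ can depend on global structure in the support of $\nu$. Finding that structure takes about $d\rho$ contexts. A pool whose size is independent of $d$ can guarantee the centered rate, but in general no better.

The results have three limitations. First, our hard instances bound the rewards but not $\|\theta_*\|_2\sup\|\phi\|_2$, which grows with $d$. The same is true of the one-hot instances to which [1] applies its linear theorem, but our lower bounds do not cover a dimension-free bound on this product. Second, for arbitrary classes we determine the pool size needed for the full rate, but not $n^*(M,\rho)$ for every smaller $M$. Third, like the realizable algorithm of [1], Algorithm 1 is not computationally efficient.

## References

1. Z. Li, L. Ratliff, H. Nassif, K. Jamieson, L. Jain. Instance-optimal PAC algorithms for contextual bandits. arXiv:2207.02357, 2022.
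2. T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
3. A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856, 2024.
4. A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS, 2022.
5. E. Brunskill, I. Karmarkar, Z. Li. Active learning for stochastic contextual linear bandits. arXiv:2605.24803, 2026.
6. S. Dragazis, Y. Chen, A. Pacchiano. Explore once, evaluate many: multiple policy evaluation for stochastic linear bandits. arXiv:2610.22252, 2026.
7. A. Zanette, K. Dong, J. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. NeurIPS, 2021.
8. A. Pacchiano, J. Lee, E. Brunskill. Experiment planning with function approximation. NeurIPS, 2023.
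9. N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli, 2018.
10. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
11. J. Bradic, J. Fan, Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. Annals of Statistics, 2022.
12. E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA, 2011.
13. J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine, 1997.
14. Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. Games and Economic Behavior, 1999.
15. D. Donoho. Statistical estimation and optimal recovery. Annals of Statistics, 1994.
16. K. Greenewald, A. Tewari, S. Murphy, P. Klasnja. Action centered contextual bandits. NeurIPS, 2017.
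17. A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
18. S.-J. Kim, G.-S. Kim, M. Oh. Experimental design for semiparametric bandits. COLT, 2025.

# Appendix

- Section A proves the remaining results of Section 2.
- Section B proves the lemmas behind Algorithm 1.
- Section C collects auxiliary facts.

## A Proofs for Results in Section 2

### A.1 Proof of Lemma 4

(a) With even parity, the active walk from $(0,0)$ returns to $(0,0)$ after $H$ steps. This cycle contains half of the active edges, and $\psi$ sums to zero along it. Apply Jensen's inequality on the cycle.

(b) With odd parity, the active edges form a single path from $(0,1)$ through $(H,0)=(0,0)$ to $(H,1)$. It visits all $2H+1$ vertices. Give its $j$th vertex the coefficient $jt$.

(c) Answer a request by drawing a uniform pair $(i,\sigma)$ and reading the bit $\xi_i$ of the named gadget. Condition on all requests and pairs. If every gadget has an unread bit, then the bits that are read are independent and uniform, as under the reference law. To read all $H$ bits of a gadget, some $H$ distinct requests must read bits $1,\dots,H$ respectively. By a union bound this has probability at most $m^H(\mu/H)^H\le4^{-H}$. Sum over gadgets. ∎

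### A.2 Proof of Theorem 1

**The instance is valid.** For large $C$ we have $q\le1$ and $12SKH\le d/2$. Thus every type has a gadget, at most $d$ coordinates are used, and the number of gadgets satisfies $d/(12H)\le G\le d$. Also $H\ge4$, so Lemma 4(b) gives
$$|r|\le\gamma+\kappa+4H\kappa\le\tfrac14+\tfrac1{24}+\tfrac23\le1$$
at every context, including those outside the support.

Only $\mathbf e_{s,a}$ depends on the action. So a greedy policy picks one action per group, and $N=K^S$. Each group has mass $1/S$. On the support of $\nu$,
$$r(c,a)=\gamma\mathbf 1\{a=a_s\}+\kappa y,\tag{2}$$
where $y=0$ for plain contexts. Both $s$ and $y$ are known functions of $c$.

**The design value is small.** Let $p$ be uniform. For $u\in\mathbb R^d$ write $u_s=(u_{s,a})_{a}$. For each $(s,h)$, exactly one value of $y$ gives closed gadgets. By Lemma 4(a) and the moments of $\mathcal H$,
$$u^\top A(p)u\ \ge\ \frac q4\,\mathbb E_{s,h,a}\Big(u_{s,a}+\frac\kappa\gamma\langle h,u_s\rangle\Big)^2\ \ge\ \frac{q\kappa^2}{4\gamma^2S}\sum_s\|u_s\|_2^2 .$$
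Suppose $\pi$ errs on a fraction $x>0$ of the groups. Then $\Delta(\pi)=\gamma x$, and Cauchy–Schwarz gives $\langle\phi_\pi-\phi_{\pi_*},u\rangle^2\le(2x/S)\sum_s\|u_s\|_2^2$. Since $(\gamma x\vee\epsilon)^2\ge\gamma x\epsilon$,
$$\rho_{\sf lin}\le\frac{8\gamma}{q\kappa^2\epsilon}=\frac{2880H^2}q=\rho .$$

**The gadgets reveal almost nothing.** Suppose $M+n\le d/(48q)$ and $n\le KS/(2500\epsilon^2)$. Draw $\mathbf a$ uniformly, and then draw the strings uniformly subject to their parities. Each gadget is requested with probability $q/G$, and $(M+n)q/G\le H/4$.

By Lemma 4(c), for each $\mathbf a$ the sequence of all $M+n$ contexts is within total variation distance $G4^{-H}\le1/d$ of the reference law. That law does not depend on $\mathbf a$. Given $\mathbf a$ and the contexts, the interaction is governed by (2), which does not involve the strings. Using the reference law with rewards (2) therefore changes the failure probability by at most $1/d$.

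**The remaining problem is hard.** Work under the reference law. Fix $s$ and the other coordinates of $\mathbf a$. Let $\mathbb P_a$ be the law of the transcript when $a_s=a$, and let $\mathbb P_0$ be the law when no action in group $s$ has the bonus $\gamma$. Let $T_a$ count plays of $a$ in group $s$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\gamma^2\mathbb E_0T_a/2$ and $\sum_a\mathbb E_0T_a=n/S$. If $\hat a_s$ is the action output for group $s$, the inequalities of Pinsker and Jensen give
$$\frac1K\sum_a\mathbb P_a(\hat a_s=a)\le\frac1K+\sqrt{\frac{\gamma^2n}{4KS}}\le0.6 .$$
So the error fraction $x\in[0,1]$ has mean at least $0.4$, and $\mathbb P(x>0.1)\ge1/3$. The event $x>0.1$ means that the output is not $\epsilon$-optimal. Hence on some actual instance the learner fails with probability at least $1/3-1/d\ge1/4$. As $d/(48q)=\Theta(d\rho/\log^2d)$, the theorem follows. ∎

### A.3 Arbitrary classes: proof of Theorem 5

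Let $d'=S\lfloor d/S\rfloor\ge d/2$ and $\gamma=5\epsilon$. Split $[d']$ into $S$ equal groups, and let $s(i)$ be the group of $i$. Contexts are pairs $(i,\sigma)\in[d']\times\{\pm1\}$, actions are signs, and $\phi((i,\sigma),a)=a\sigma\mathbf e_i$. For $b'\in\{\pm1\}^S$, the policy $\pi_{b'}$ plays $b'_{s(i)}$.

Draw $\theta\in\{\pm1\}^{d'}$ and $b\in\{\pm1\}^S$ independently and uniformly. The instance has parameter $\theta$ and
$$\nu(i,\sigma)=\frac{1+\gamma\sigma b_{s(i)}\theta_i}{2d'}.$$
Then $V(\pi_{b'})=\gamma\langle b,b'\rangle/S$, and $A(p)$ is $1/d'$ times the identity on the used coordinates, for every $p$. Suppose $b'$ differs from $b$ on a fraction $x$ of the groups. Its gap is $2\gamma x$, and $\phi_{\pi_{b'}}-\phi_{\pi_b}$ has $xd'$ nonzero entries, each of size $2\gamma/d'$. Its squared $A(p)^{-1}$-norm is thus $4\gamma^2x$, and $\rho_{\sf lin}\le2\gamma/\epsilon=10$.

Let $I$ be the set of indices that appear in the $n$ online rounds. Give the learner all $M+n$ contexts together with $(\theta_i)_{i\in I}$. It can then simulate its own rewards.

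Condition on the indices of all contexts and on $(\theta_i)_{i\in I}$, which are independent of $b$. The signs at indices outside $I$ are independent of the other signs. Their joint law does not depend on $b$, because the products $b_{s(i)}\theta_i$ for $i\notin I$ are independent and uniform. The signs at indices in $I$ are independent given $b$, with means $\gamma b_{s(i)}\theta_i$.

Let $Z_s$ count the contexts whose index lies in both $I$ and group $s$. Flipping $b_s$ changes the conditional law by a KL divergence of $Z_s\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2Z_s$. By Pinsker's inequality, any guess of $b_s$ errs with conditional probability at least $\frac12(1-\sqrt{3\gamma^2Z_s/2})$. Moreover,
$$\mathbb E\sum_sZ_s\le n+M\min\{1,2n/d\}.$$
If the right side is below $S/(1000\epsilon^2)$, Jensen's inequality gives $\mathbb Ex\ge0.4$ for the output. Then with probability at least $1/3$ we have $x>0.1$, so the gap exceeds $\epsilon$. ∎

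### A.4 Proof of Theorem 7

Form a new problem whose actions are pairs $(a,a')$, with features $(\phi(c,a)-\phi(c,a'))/4$. To play a pair, draw a uniform sign $\sigma$. Play $a$ if $\sigma=1$ and $a'$ otherwise, and report $\sigma/2$ times the reward. The reported value is
$$\frac{r(c,a)-r(c,a')}4+\sigma\,\frac{r(c,a)+r(c,a')}4+\mathcal N(0,\tfrac14),$$
so it has the required mean and 1-sub-Gaussian noise.

Fix an action $a_0$ and replace each $\pi$ by $c\mapsto(\pi(c),a_0)$. This divides all gaps and all differences $\phi_\pi-\phi_{\pi_*}$ by four. The design $p_c\otimes p_c$ has second-moment matrix $\bar A(p)/8$. So the new problem, at accuracy $\epsilon/4$, has design value at most $8\rho_{\sf cen}$.

By Lemma 12 the new features span a space of dimension $d_0\le K\log_2N$. Apply Theorem 2(a) in that space with $m_0=\lceil C(d_0+\log(2N/\delta))/\epsilon^2\rceil$. Then $R=O(1+\rho_{\sf cen})$. The cap on $Q$ is $O((K^2+d_0)/\epsilon^2)$, which gives the polynomial bound on the number of contexts. ∎

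### A.5 Proof of Theorem 8

Let $H=\lceil\log_2D\rceil$. Give each $c\in\mathcal C$ its own $B=\lfloor D/(|\mathcal C|(2H+1))\rfloor$ gadgets. A padded context is a pair $(c,e)$, where $e$ is a possible edge of one of these gadgets, and its features are $(\phi(c,a),\psi(e))$. Draw $c\sim\nu$, and then a uniform active edge among its gadgets. For large $C_1$ we have $B\ge D/(6|\mathcal C|H)$ and $(M+n)/B\le H/4$. So for any prescribed parities, Lemma 4(c) puts the contexts within distance $1/D$ of the reference law.

**Null instances.** All gadgets are closed and the parameter is $(\theta_*,0)$. Policy values are unchanged. By Lemma 4(a), applied to designs that ignore $e$, the value $\rho_{\sf lin}$ at most doubles.

Run the learner for $n$ rounds, continuing arbitrarily if it stops early. Let $\mathbb P_0$ be the law of the transcript with reference contexts and mean rewards $r(c,a)$. The expected number of plays of $(c,a)$ under $\mathbb P_0$ equals $n\nu_cp_{c,a}$ for some design $p$.

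**Alternative instances.** Let $\tilde p$ be the average of $p$ and the uniform design. Put $\bar\phi_c=\sum_a\tilde p_{c,a}\phi(c,a)$ and $\bar A=\bar A(\tilde p)$. By the definition of $\rho_{\sf cen}$, there is $\pi\ne\pi_*$ for which $v=\phi_\pi-\phi_{\pi_*}$ has $\|v\|^2_{\bar A^{-1}}\ge\rho_{\sf cen}\Delta(\pi)^2$. Since $\tilde p$ has full support, $v$ lies in the range of $\bar A$. Set
$$u=\frac{2\Delta(\pi)\,\bar A^{+}v}{\|v\|^2_{\bar A^{-1}}},\qquad\text{so that}\qquad\langle v,\theta_*+u\rangle=\Delta(\pi)>\epsilon,\qquad u^\top\bar Au\le\frac4{\rho_{\sf cen}}.$$

In the alternative, the original coordinates have parameter $\theta_*+u$. All gadgets are open, and those of $c$ have slope $-\langle\bar\phi_c,u\rangle$. Then $\pi_*$ is not $\epsilon$-optimal, and on the support the mean reward is
$$r(c,a)+\langle\phi(c,a)-\bar\phi_c,u\rangle.\tag{3}$$

We check that the rewards are bounded. The matrix $\bar A$ dominates $\frac12\bar A(\text{uniform})$ and has the same range, which contains $u$. Hence $\|u\|_2\le C'/\sqrt{\rho_{\sf cen}}$, with $C'$ depending only on $\phi$ and $\nu$. By Lemma 4(b), every mean reward has absolute value at most $\frac12+(1+2H)\|u\|_2\sup\|\phi\|_2$. This is at most 1 for large $C_1$.

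**Change of measure.** Let $\mathbb P_1$ be the law with reference contexts and mean rewards (3). Since $p\le2\tilde p$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le n\,u^\top\bar Au\le4n/\rho_{\sf cen}.$$
Let $E$ be the event that $\tau\le n$ and the output is $\pi_*$. Correctness on the alternatives gives $\mathbb P_1(E)\le\delta+1/D\le2\delta$. If $\mathbb P(\tau>n)<1/4$ on every null instance, then $\mathbb P_0(E)\ge3/4-\delta-1/D\ge1/2$. Data processing then gives
$$\frac{4n}{\rho_{\sf cen}}\ge\frac12\log\frac1{2\delta}-\log2=\frac12\log\frac1{8\delta},$$
which contradicts the assumption on $n$. ∎

## B Proofs for the sample complexity of Algorithm 1

### B.1 Proof of Lemma 9

Since $R>\rho_{\sf lin}$, there is a design $p^1$ such that, for all $u\in\mathcal F$ and $\pi\in\Pi$,
$$|V_u(\pi)-V_u(\pi_*)|\le\sqrt R\,\|u\|_{p^1}(\Delta(\pi)+\epsilon).\tag{4}$$
In each case let $\mathcal B=\{u\in\mathcal F:\|u\|^2_{p^*}\le1/R_*\}$. This set is symmetric and not random.

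**Case (a).** Let $\Sigma_\pi=\mathbb E_\nu\phi(c,\pi(c))\phi(c,\pi(c))^\top$. Choose a mixture $p^2$ of the policies that maximizes $\log\det A(p^2)$ on the sum of the ranges of the $\Sigma_\pi$. First-order optimality gives $\operatorname{tr}(A(p^2)^+\Sigma_\pi)\le d$ for every $\pi$. Put $p^*=(p^1+p^2)/2$. Then $\|u\|^2_{p^1}$ and $\|u\|^2_{p^2}$ are at most $2/R_*$ on $\mathcal B$.

Let $Z_\pi=\sup_{u\in\mathcal B}|\widehat V_u(\pi)-V_u(\pi)|$, and let $\hat\phi_\pi$ be the empirical version of $\phi_\pi$. By Cauchy–Schwarz,
$$\mathbb EZ_\pi\le\sqrt{2/R_*}\ \mathbb E\|\hat\phi_\pi-\phi_\pi\|_{A(p^2)^{-1}}\le\sqrt{\frac{2d}{R_*m_0}}\le\epsilon\sqrt{2/C_2}.$$
Changing one context changes $Z_\pi$ by at most $2/m_0$. Put $t=\sqrt{2\log(8N/\delta)/m_0}$. By the inequalities of McDiarmid and Hoeffding, with probability at least $1-\delta/2$ every $\pi$ satisfies
$$Z_\pi\le\epsilon\sqrt{2/C_2}+t,\qquad|\widehat V_r(\pi)-V(\pi)|\le t.$$
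For large $C$ we have $t\le\epsilon/2000$. Thus $\Delta\le\widehat\Delta+\epsilon/2$, which gives (E1). For $u\in\mathcal B$, inequality (4) gives
$$|\widehat V_u(\pi)-\widehat V_u(\pi_*)|\le\sqrt{2/C_2}\,\big(\widehat\Delta(\pi)+\tfrac32\epsilon\big)+Z_\pi+Z_{\pi_*}.$$
For large $C_2$ this implies (E2).

**Case (b).** Put $p^*=p^1$. Since $\pi_*$ is optimal in every context, $\widehat\Delta(\pi)$ is an average of i.i.d. variables in $[0,2]$ with mean $\Delta(\pi)$. By Fact 14, (E1) fails with probability at most $Ne^{-m_0\epsilon/16}\le\delta/4$.

For $u\in\mathcal B$ let $f=r+320u$, and define
$$F_u(c)=\max_af(c,a)-f(c,\pi_*(c))\in[0,640].$$
The maximum is attained by a greedy policy $\pi\in\Pi$. So for $C_2\ge2560^2$, inequality (4) gives
$$\mathbb E_\nu F_u=320\big(V_u(\pi)-V_u(\pi_*)\big)-\Delta(\pi)\le\epsilon/8 .$$

In sup norm, $F_u$ is a 320-Lipschitz function of $(c,a)\mapsto u(c,a)-u(c,\pi_*(c))$. By Lemma 12, these differences lie in a ball of radius 2 in a space of dimension $d_0\le\min\{d,K\log_2N\}$. By Fact 13, the family $\{F_u:u\in\mathcal B\}$ contains an $\epsilon/2$-net of size at most $(1+2560/\epsilon)^{d_0}$. By Fact 14, each member of the net has empirical mean above $\epsilon/2$ with probability at most $e^{-m_0\epsilon/2560}$.

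Hence, with probability at least $1-\delta/4$, every $F_u$ has empirical mean at most $\epsilon$. On that event, for all $\pi\in\Pi$ and $u\in\mathcal B$,
$$320\big(\widehat V_u(\pi)-\widehat V_u(\pi_*)\big)-\widehat\Delta(\pi)\le\epsilon.$$
Applying this to both $u$ and $-u$ gives (E2). ∎

### B.2 Proof of Lemma 10

The claim is trivial if $U$ is empty. Write $m=m_Q$, so that $|\mathcal U|e^{-m/(128Q)}\le\delta_Q$. Let $X_t(u)=u(c_t,g_t(c_t))^2\in[0,1]$ and $W_t=\sum_uw_t(u)$. Using $e^{-x}\le1-x/2$ on $[0,1]$ and the greedy choice of $g_t$,
$$\mathbb E[W_{t+1}\mid c_1,\dots,c_{t-1}]\le W_t-\tfrac12\sum_uw_t(u)\|u\|_{p^*}^2\le\Big(1-\frac1{2Q}\Big)W_t.$$
By Markov's inequality, $W_{m+1}\le e^{-m/(4Q)}$ except with probability $|\mathcal U|e^{-m/(4Q)}\le\delta_Q$. In that case $\sum_tX_t(u)\ge m/(4Q)$ for all $u\in\mathcal U$.

Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_{i\le t}(X_i(u)-2\|u\|^2_{g_i})$ is a supermartingale. Also $\sum_t\|u\|^2_{g_t}=m\|u\|_p^2$. So except with probability $|\mathcal U|e^{-m/(8Q)}\le\delta_Q$,
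$$\sum_tX_t(u)\le2m\|u\|_p^2+\frac m{8Q}\qquad\text{for all }u\in\mathcal U.$$
The two bounds together give $\|u\|_p^2\ge1/(16Q)$ on $\mathcal U$.

Given $p$, the pool consists of at least $m$ i.i.d. pairs. By Fact 14, $\|u\|_z^2\ge1/(32Q)$ on $\mathcal U$ except with probability $\delta_Q$. Every $u\in U$ then satisfies
$$\|u\|_z\ge\big(1/\sqrt{32}-1/20\big)/\sqrt Q\ge1/(8\sqrt Q).\qquad∎$$

### B.3 Proof of Lemma 11

**Feasibility.** Put $b=64Q$. For $u\in\mathcal F$, the function $u'=u/(1+\sqrt b\|u\|_z)$ lies in $\mathcal F$ and has $\|u'\|_z^2<1/b$. As the test was passed, $u'\notin U$. Hence $D_\pi(u)\le\eta+\eta\sqrt b\|u\|_z$. The minimax theorem for a bilinear function on compact convex sets gives
$$\min_{\|\alpha\|_z\le\eta\sqrt b}\ \max_{u\in\mathcal F}\ \big(D_\pi(u)-\langle\alpha,u\rangle_z\big)=\max_{u\in\mathcal F}\big(D_\pi(u)-\eta\sqrt b\|u\|_z\big)\le\eta.$$
Since $\mathcal F$ is symmetric, a minimizer has error at most $\eta$ in absolute value. Set to zero its entries with $|\alpha_i|>b\eta$. This changes $\langle\alpha,u\rangle_z$ by at most $\|\alpha\|_z^2/(b\eta)\le\eta$, and the result satisfies (1).

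**Accuracy.** List the pool in uniformly random order. Given $p$, the pairs are i.i.d., so conditionally on the list, $I$ is a uniform subset of size $n=n_Q$. The test and $\alpha$ depend only on the list. Condition on a list that passes the test.

Let $\lambda=\pm1/(2b\eta)$ and $f_i=\lambda\alpha_ir(z_i)+\lambda^2\alpha_i^2/2$. Then $|\lambda\alpha_i|\le1/2$ and $|f_i|\le\frac54|\lambda\alpha_i|\le1$. Therefore
$$e^{f_i}\le1+f_i+f_i^2\le1+\lambda\alpha_ir(z_i)+3\lambda^2\alpha_i^2.$$
Integrating out the noise and applying Fact 15,
$$\mathbb Ee^{\lambda nY_\pi}\le\mathbb E\prod_{i\in I}e^{f_i}\le\Big(\frac1P\sum_ie^{f_i}\Big)^n\le\exp\Big(n\lambda\langle\alpha,r\rangle_z+\frac{3n}{4b}\Big).$$
By Markov's inequality, $|Y_\pi-\langle\alpha,r\rangle_z|>2\eta$ with probability at most $2e^{-n/(4b)}\le\delta_Q/N$. Otherwise (1) gives $|Y_\pi-D_\pi(r)|\le4\eta=\epsilon_\ell/8$. Take a union bound over $\pi$. ∎

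## C Useful lemmas

**Lemma 12.** *If the linear policy class has $N$ members, then the differences $\phi(c,a)-\phi(c,a')$ span a space of dimension $d_0\le(K-1)\log_2N$.*

*Proof.* Choose contexts $c_1,\dots,c_k$, each enlarging the span of the differences, until the span is complete. Then $k\ge d_0/(K-1)$. Let $T_i=\operatorname{conv}\{\phi(c_i,a):a\in\mathcal A\}$, and let $P_i=T_1+\dots+T_i$ with $P_0=\{0\}$.

Some linear functional is constant on $P_{i-1}$ but not on $T_i$. The faces of $P_i$ that maximize and minimize it are disjoint. Each has $P_{i-1}$ as a Minkowski summand, so each has at least as many vertices as $P_{i-1}$. Thus $P_k$ has at least $2^k$ vertices.

Each vertex uniquely maximizes some $\langle\cdot,\theta\rangle$, and so equals $\sum_i\phi(c_i,\pi(c_i))$ for the greedy policy $\pi$ of that $\theta$. Hence $N\ge2^k$. ∎

We also use three standard facts.

**Fact 13 (Nets).** Any subset of a ball of radius $s$ in a $k$-dimensional normed space contains a $\zeta$-net of itself of size at most $(1+2s/\zeta)^k$.

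**Fact 14 (Chernoff bounds).** Let $\bar X$ be the average of $m$ i.i.d. variables in $[0,B]$ with mean $\mu$. Then $\mathbb P(\bar X\le\mu/2)\le e^{-m\mu/(8B)}$, and $\mathbb P(\bar X\ge2\mu+t)\le e^{-mt/B}$ for $t\ge0$.

**Fact 15 (Maclaurin's inequality).** If $x_1,\dots,x_P\ge0$ and $I$ is a uniform subset of $[P]$ of size $n$, then $\mathbb E\prod_{i\in I}x_i\le(P^{-1}\sum_ix_i)^n$.
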